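\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{Minimax One-Pass Estimation of Robust Optimal Transport\\ Through Midpoint Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust semi-constrained Wasserstein divergence $\ell_\lambda(P_n,P)$ compares $n$ data points in $\R^m$ with a distribution $P$ that can only be simulated. Jacobs, Patel, Bhattacharya and Pati estimate it from $s$ simulations with error $\tilde O(\sqrt{n/s})$, using one pass, $O(ns)$ time and $O(n)$ memory. We determine the best possible error in every fixed dimension, jointly in $n$, $s$ and $\lambda$. On a set of diameter $D$, and up to logarithmic factors, it is
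\[
\frac{D^2}{\sqrt s}+\min\Big\{\frac{D^2k^{1/2-2/m}}{\sqrt s},\ \frac{k}{\lambda s}\Big\},\qquad k=\min(n,s).
\]
We attain this rate in one pass, with $O(ns)$ expected time and $O(n)$ memory, and with no regularity assumption on $P$ or on the data. The factor $\sqrt n$ thus disappears for $m\le4$ and improves polynomially for every larger $m$. The algorithm ascends on a potential defined at the midpoints of transport segments, where potentials are always smooth. One counter per data point corrects the bias caused by discretizing that potential.
\end{abstract}

\section{Introduction}

Suppose that data $Y_1,\dots,Y_n\in\R^m$, with empirical measure $P_n$, are to be compared with a model distribution $P$ that is available only through a simulator. Some data points may be outliers, and all of them may have been slightly displaced. Jacobs, Patel, Bhattacharya and Pati \cite{JPBP} base inference in this situation on the following divergence, introduced by Le et al.\ \cite{Le}.

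\begin{definition}[Robust semi-constrained Wasserstein-2 divergence]
For $\lambda>0$,
\[
\ell_\lambda(P_n,P)=\inf_{Q\ll P_n}\Big[\frac1\lambda\KL(Q,P_n)+W_2^2(P,Q)\Big].
\]
\end{definition}

Their procedure evaluates $\ell_\lambda$ for every candidate parameter and every bootstrap sample, so its cost is governed by the number $s$ of simulations that one evaluation needs. Their convergence theorem \cite[Theorem 4.1]{JPBP} assumes that $P$ and the data lie in a set of diameter $D$. It shows that stochastic sub-gradient ascent (SGA) returns an estimate $\hat x$ with
\begin{equation}\label{eq:old}
\E|\hat x-\ell_\lambda(P_n,P)|=O\big(D^2(1+\log s)\sqrt{n/s}\big)
\end{equation}
in $O(ns)$ time. SGA reads each simulation once and stores $O(n)$ numbers. The bound is informative only when $s$ exceeds $n$. We ask how small the error can be made, and whether the best error is compatible with the resources of SGA.

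\paragraph{Choice of dual variable}
The factor $\sqrt n$ arises because SGA learns $n$ unrelated dual coordinates. At the optimum these are values of a semiconcave function, but that function can have creases. Halfway along the transport segments, however, the potential has bounded second derivatives for all pairs of measures. We learn this midpoint potential on a grid, with a separate step size at each scale.

A grid that fits in $O(n)$ memory introduces a bias of order $n^{-2/m}$, which does not decrease with $s$. We therefore count the mass that each data point has drawn from the grid, and let later simulations replace that mass by direct transport. This reduces the bias to $n^{-2/m}\sqrt{n/s}$.

\paragraph{Our contributions}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item In Section \ref{sec:alg}, we give an online algorithm for the Kantorovich dual with quadratic cost. Over $T$ arbitrary rounds its regret is $O(\sqrt T)$ for $m\le3$ and $O(n^{1/2-2/m}\sqrt T)$ for $m\ge5$, at $O(n)$ cost per round. We then apply it to $\ell_\lambda$, at the same expected cost, for every $\lambda$.
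\item In Section \ref{sec:conv}, we replace \eqref{eq:old} by the rate in the abstract. We also bound the error of the estimated reweighting of the data, and remove the dependence on the positions of outliers.
\item In Section \ref{sec:lower}, we show that no estimator improves on this rate by more than logarithmic factors, for any $n$, $s$ and $\lambda$ and with any amount of computation.
\end{enumerate}

\paragraph{Related work}
Stochastic ascent for semi-discrete transport was introduced by Genevay et al.\ \cite{Genevay}. For general measures, the bound of Genans et al.\ \cite[Theorem 3.2]{Genans25} also has order $\sqrt{n/s}$. Their faster rates require a Poincar\'e inequality for $P$ and have constants that depend on the atoms. Genans \cite{Genans26} obtains an optimization error of order $n/(\varepsilon s)$ for unbalanced transport with a $\chi^2$ penalty and entropic regularization $\varepsilon$. Rates of order $1/s$ are also known for greedy online allocation \cite{Yang}. Our term $k/(\lambda s)$ is of this kind, and it is the easy part of our upper bound.

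For $W_2^2$, the plug-in estimator has error $\tilde O(s^{-1/2}+s^{-2/m})$ \cite{Chizat}, and error $O(\sqrt{n/s})$ when one measure has $n$ atoms \cite{HSM}. The first rate is minimax up to logarithms when $n$ is unrestricted \cite{NWR,MNW}. For $m\ge5$ and $1\ll n\ll s$, our rate is below both. The entropy estimates behind these two results suggest the exponent $1/2-2/m$, but we know of no earlier one-pass method that attains it. The plug-in estimator stores the whole sample and solves a transport problem on it. Jacobs and Phillips \cite{JP} speed up that computation by rounding to a grid of mesh $h$, at a bias of order $h$ for general measures and less for H\"older densities.

Several of our ingredients are classical. The smoothness of the midpoint potential is a form of Minty's parametrization \cite{Minty} and of Lasry--Lions regularization \cite{LL}. Transport through finitely many intermediate points appears in \cite{Wolansky,Forrow}. Running online gradient steps \cite{Zinkevich} at all scales follows the algorithmic chaining of \cite{GG}. Queue lengths are standard dual variables in network control \cite{Neely}. Our treatment of very large $\lambda$ uses a lattice argument in the manner of Topkis \cite{Topkis}. The lower bound for the value reduces transport to total variation, as in \cite{NWR}, and then matches moments, as in \cite{LNS,CL}.

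\section{Properties of $\ell_\lambda$ and its midpoint potentials}\label{sec:prop}

As in \cite{JPBP}, $P$ and the data lie in a set $A\ni0$ of diameter at most $D$, and we take $D$ to be known. The measure $P$ may have atoms, and data points may coincide. We abbreviate $\ell=\ell_\lambda(P_n,P)$. The constants $C,c>0$, and those in $O(\cdot)$, depend only on $m$. Arithmetic operations, $\exp$, $\log$, random numbers and simulations have unit cost. All proofs are in Appendix \ref{app}.

Dividing all points by $D$ and replacing $\lambda$ by $\lambda D^2$ divides $\ell$ by $D^2$. In this section and the next we therefore take $D=1$, so that $A\subseteq[-1,1]^m$.

For $g\in\R^n$ and $x\in\R^m$, let $c_j(x)=\|x-Y_j\|^2$ and $g^c(x)=\min_j(c_j(x)-g_j)$. Put
\[
S(g)=\E_{X\sim P}\,g^c(X),\qquad
\Psi(g)=-\frac1\lambda\log\Big(\frac1n\sum_je^{-\lambda g_j}\Big),\qquad F=S+\Psi .
\]
The function $\Psi$ is concave. Its gradient is the probability vector $q(g)$ with $q_j(g)\propto e^{-\lambda g_j}$. Let $w^*$ be the vector of weights of an optimal $Q$, shared equally among coincident data points. For absolutely continuous $P$, the duality formula in the next lemma is \cite[Theorem 3.1]{JPBP}.

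\begin{lemma}[Duality]\label{lem:dual}
We have $\ell=\max_{g\in\R^n}F(g)$, and the maximum is attained in $[-1,1]^n$. For every $g$,
\[
\KL(w^*,q(g))\le\lambda\,(\ell-F(g)).
\]
\end{lemma}

For $l\ge0$, define the grid $Z_l=(2^{-l}\mathbb Z)^m\cap[-1,1]^m$, which has at most $3^m2^{lm}$ nodes. Its hat functions
\[
\Lambda_{l,p}(z)=\prod_{i=1}^m\big(1-2^l|z_i-p_i|\big)_+,\qquad p\in Z_l,
\]
are nonnegative and sum to one on $[-1,1]^m$.

\begin{lemma}[Midpoint potential]\label{lem:mid}
Let $g\in[-1,1]^n$ and $u^g(z)=\inf_{x\in\R^m}\{2\|x-z\|^2-g^c(x)\}$. For all $x,z\in\R^m$ and $j\in[n]$,
\begin{equation}\label{eq:mid}
g^c(x)\le2\|x-z\|^2-u^g(z),\qquad g_j\le2\|Y_j-z\|^2+u^g(z).
\end{equation}
There are coefficients with $|\alpha^*_{l,p}|\le9m\,4^{-l}$ such that, for every $L\ge0$,
\[
u^g=\sum_{l=0}^L\sum_{p\in Z_l}\alpha^*_{l,p}\Lambda_{l,p}\quad\text{on }Z_L .
\]
\end{lemma}

The decay $4^{-l}$ leads to the following replacement for the square root in \eqref{eq:old}:
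\[
\Gamma_m(k)=\begin{cases}1,&m\le3,\\ \log(ek),&m=4,\\ k^{1/2-2/m},&m\ge5.\end{cases}
\]

\section{Algorithm for divergence approximation}\label{sec:alg}

Section \ref{sec:online} solves a deterministic online problem that involves neither $P$ nor $\lambda$. Section \ref{sec:requests} uses the solution to maximize $F$, and Section \ref{sec:full} assembles the estimator.

\subsection{From $n$ coordinates to one smooth function}\label{sec:online}

The online problem has $T$ rounds. Before round $t$, the algorithm posts a function $f_t$ and a vector $g_t\in\R^n$, which must satisfy $f_t\le g_t^c$ on $A$. It then receives a request, which is a \emph{supply} at some $x\in A$, a \emph{demand} at some $j\in[n]$, or nothing. Its regret against $g\in\R^n$ is, respectively,
\[
r_t(g)=g^c(x)-f_t(x),\qquad r_t(g)=g_j-g_{t,j},\qquad r_t(g)=0 .
\]

Write $k_T=\min(n,T)$ and set
\[
L=\Big\lfloor\frac{\log_2k_T}{m}\Big\rfloor,\quad h=2^{-L},\quad
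\eta=mh^2\sqrt{\frac{k_T}T},\quad \rho_l=9m\,4^{-l}\sqrt{|Z_l|},\quad \eta_l=\frac{\rho_l}{\sqrt T}.
\]
Let $b_j(z)=2\|Y_j-z\|^2-mh^2$. The state consists of an array $u:Z_L\to\R$ and, for each $j$, an integer counter $N_j\ge0$ and an anchor $z_j\in Z_L$. The posted pair is defined from the current state by
\begin{align}
g_{t,j}&=\begin{cases}\min_{z\in Z_L}\{b_j(z)+u(z)\},&N_j=0,\\ b_j(z_j)+u(z_j)+\eta N_j,&N_j>0,\end{cases}\label{eq:g}\\
f_t(x)&=\min\Big\{\min_{z\in Z_L}\{2\|x-z\|^2-u(z)\},\ \min_{j:N_j>0}\{c_j(x)-g_{t,j}\}\Big\}.\label{eq:f}
\end{align}
These values are computed only when needed. Ties are broken by a fixed rule.

\begin{algorithm}[ht]
\caption{Midpoint ascent with counters}\label{alg:mid}
\begin{algorithmic}[1]
\State Set $u=0$ and $N_j=0$ for all $j$, with arbitrary anchors.
\For{each round $t\le T$ that has a request}
\If{the request is a demand at $j$}
\State If $N_j=0$, move $z_j$ to the minimizer in \eqref{eq:g}.
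\State $\sigma_t=1$, \ $\zeta_t=z_j$, \ $N_j\gets N_j+1$.
\ElsIf{it is a supply at $x$, and \eqref{eq:f} is attained at a node $z$}
\State $\sigma_t=-1$, \ $\zeta_t=z$.
\ElsIf{it is a supply at $x$, and \eqref{eq:f} is attained at an index $j$}
\State $\sigma_t=-1$, \ $\zeta_t=z_j$, \ $N_j\gets N_j-1$.
\EndIf
\State $u\gets u+\sigma_t\sum_{l=0}^L\eta_l\sum_{p\in Z_l}\Lambda_{l,p}(\zeta_t)\Lambda_{l,p}$.
\EndFor
\end{algorithmic}
\end{algorithm}

A demand draws one unit of mass from the node $z_j$ to $Y_j$. A supply either goes to the grid, or goes directly to some $Y_j$ and returns one such unit. Only the units that are never returned incur the discretization error $mh^2$, and the term $\eta N_j$ encourages their return. An anchor moves only when its counter is zero, so all outstanding units of a data point come from one node. This keeps the memory linear.

\begin{theorem}\label{thm:regret}
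For every sequence of requests, Algorithm \ref{alg:mid} satisfies $f_t\le g_t^c$ on $A$ for all $t$, and
\[
\sum_{t=1}^Tr_t(g)\le C\,\Gamma_m(k_T)\sqrt T\qquad\text{for all }g\in[-1,1]^n.
\]
It uses $O(n)$ memory and $O(n)$ time per round. Any one coordinate $g_{t,j}$ can be computed in $O(k_T)$ time.
\end{theorem}

\subsection{Generating the requests}\label{sec:requests}

To maximize $F$, toss a fair coin in each round. On heads, issue a supply at a fresh $X\sim P$. On tails, issue a demand at an index drawn from $q(g_t)$. Return $\hat g=g_\tau$, where $\tau$ is uniform on $[T]$ and drawn independently in advance. We call this the \emph{direct routine}.

\begin{lemma}\label{lem:direct}
For every $\lambda>0$, the direct routine satisfies $\E[\ell-F(\hat g)]\le C\,\Gamma_m(k_T)/\sqrt T$. If $\lambda\le n^{1/m}$, it can be run in $O(nT)$ expected time and $O(n)$ memory.
\end{lemma}

The condition on $\lambda$ allows us to draw from $q(g_t)$ without computing all of $g_t$. For larger $\lambda$, we instead cap the weight of each data point and raise the caps in phases. Write $\omega(\gamma)=e^{-\lambda\gamma}/n$, and let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

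\begin{algorithm}[ht]
\caption{Midpoint ascent with doubling caps}\label{alg:caps}
\begin{algorithmic}[1]
\State Let $K=\lfloor\log_2n\rfloor+1$. If $T<K$, return $\hat g=0$.
\State Set $\kappa_j=2/n$ and $g^{(0)}_j=-\infty$ for all $j$.
\For{$i=1,\dots,K$}
\State Let $R=1+\sum_j\kappa_j$. Start a new copy of Algorithm \ref{alg:mid} with $\lfloor T/K\rfloor$ rounds.
\State In each round, issue a supply at a fresh $X\sim P$ with probability $1/R$. With probability $\kappa_j/R$, select $j$ instead. In that case issue a demand at $j$ with probability $\min\{1,\omega(g_{t,j})/\kappa_j\}$, and otherwise issue nothing.
\State Let $g'$ be the vector posted in an independent, uniformly random round.
\State Let $g^{(i)}=(g^{(i-1)}\vee g')+\beta\mathbf 1$, with the least $\beta\ge0$ such that $\sum_j\min\{\kappa_j,\omega(g^{(i)}_j)\}\le1$.
\State Call $j$ \emph{saturated} if $\omega(g_j^{(i)})>\kappa_j$. Double $\kappa_j$ for every saturated $j$.
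\EndFor
\State \Return $\hat g=g^{(K)}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:caps}
For every $\lambda>0$, Algorithm \ref{alg:caps} uses at most $T$ simulations, $O(nT)$ time and $O(n)$ memory, and
\[
\E[\ell-F(\hat g)]\le C\log^{5/2}(en)\,\Gamma_m(k_T)/\sqrt T .
\]
\end{lemma}

\subsection{Full algorithm}\label{sec:full}

When $\lambda s$ is large, the curvature of the penalty is more useful than the geometry. The \emph{urn routine} covers this case with Laplace's rule of succession (see \cite[Chapter 9]{CBL}). Let $M_{t,j}$ be the number of simulations assigned to $j$ before round $t$, and put
\[
q_{t,j}=\frac{M_{t,j}+1}{t-1+n},\qquad g_{t,j}=-\frac1\lambda\log(nq_{t,j}).
\]
Draw $X_t\sim P$ and assign it to an index $J_t$ that minimizes $c_j(X_t)-g_{t,j}$. As before, return $\hat g=g_\tau$ for an independent uniform $\tau\in[T]$. This takes $O(nT)$ time and $O(n)$ memory.

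\begin{lemma}\label{lem:urn}
The urn routine satisfies $\E[\ell-F(\hat g)]\le\frac1{\lambda T}\log\binom{T+n-1}{T}$.
\end{lemma}

We now return to general $D$. For a budget of $s\ge2$ simulations, let $k=\min(n,s)$ and
\[
\mathcal G=\frac{D^2\,\Gamma_m(k)}{\sqrt s}\times\begin{cases}1,&\lambda D^2\le n^{1/m},\\ \log^{5/2}(en),&\lambda D^2>n^{1/m},\end{cases}
\qquad
\mathcal U=\frac{k}{\lambda s}\log\frac{e(n+s)}{k}.
\]

\begin{algorithm}[ht]
\caption{Estimation of $\ell_\lambda(P_n,P)$ from $s$ simulations}\label{alg:full}
\begin{algorithmic}[1]
\State Rescale the problem to unit diameter and let $T=\lfloor s/2\rfloor$.
\State If $\mathcal U\le\mathcal G$, run the urn routine. Otherwise run the direct routine if $\lambda D^2\le n^{1/m}$, and Algorithm \ref{alg:caps} if not.
\State Let $\hat g$ be the output multiplied by $D^2$, and undo the rescaling.
\State \Return $\hat g$ and $\hat\ell=\Psi(\hat g)+\frac1{s-T}\sum_{i=1}^{s-T}\hat g^c(X_i')$, with fresh simulations $X_i'\sim P$.
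\end{algorithmic}
\end{algorithm}

\section{Convergence guarantee for midpoint ascent}\label{sec:conv}

\begin{theorem}\label{thm:main}
Let $P$ and $Y_1,\dots,Y_n$ lie in a set $A\subset\R^m$ that contains $0$ and has diameter at most $D$. For all $\lambda>0$ and $s\ge2$, Algorithm \ref{alg:full} satisfies
\[
\E|\hat\ell-\ell_\lambda(P_n,P)|\le\frac{D^2}{\sqrt s}+C\min\{\mathcal G,\mathcal U\}
\]
and
\[
\frac1\lambda\,\E\,\KL(w^*,q(\hat g))\le\E[\ell_\lambda(P_n,P)-F(\hat g)]\le C\min\{\mathcal G,\mathcal U\}.
\]
It makes one pass over at most $s$ simulations, and uses $O(ns)$ expected time and $O(n)$ memory.
\end{theorem}

We always have $\mathcal G=O(D^2\sqrt{n/s})$, and $\mathcal G$ is smaller than this by a power of $n$ in every fixed dimension. The bound on $\KL(w^*,q(\hat g))$ controls the reweighted data, which \cite{JPBP} use to select $\lambda$.

\begin{corollary}\label{cor:eps}
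For $0<\epsilon<1$, expected error $\epsilon D^2$ is reached with
\[
s=\tilde O\Big(\frac1{\epsilon^2}+\min\Big\{\frac1{\epsilon^{m/2}},\ \frac{n^{1-4/m}}{\epsilon^2},\ \frac n{\lambda D^2\epsilon}\Big\}\Big)
\]
simulations and $O(ns)$ expected time. Here $\tilde O$ hides powers of $\log(en/\epsilon)$.
\end{corollary}

By comparison, \eqref{eq:old} gives $\tilde O(n/\epsilon^2)$ simulations and $\tilde O(n^2/\epsilon^2)$ time. For $m\le4$, both improve by a factor of $n$, up to logarithms.

A single distant outlier makes $D$ large. The next corollary removes this dependence.

\begin{corollary}\label{cor:out}
Suppose that the ball of radius $D_0$ about $0$ contains the support of $P$ and at least half of the data, and that the other data points are arbitrary. Keep the $n'$ points of norm at most $D_1=D_0+(4D_0^2+\lambda^{-1}\log s)^{1/2}$. Run Algorithm \ref{alg:full} on them and add $\lambda^{-1}\log(n/n')$ to $\hat\ell$. The expected error for $\ell_\lambda(P_n,P)$ is at most $1/(\lambda s)$ plus the bound of Theorem \ref{thm:main} for $n'$ points and diameter $2D_1$.
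\end{corollary}

The method also applies to ordinary semi-discrete transport.

\begin{corollary}\label{cor:bal}
In the setting of Theorem \ref{thm:main}, let $w$ be any probability vector. Then $W_2^2(P,\sum_jw_j\delta_{Y_j})$ can be estimated with expected error $CD^2\Gamma_m(k)/\sqrt s$ in one pass, $O(ns)$ time and $O(n)$ memory.
\end{corollary}

\section{Lower bounds and comparison of rates}\label{sec:lower}

An estimator is now any randomized function of the data and of $s$ independent draws from $P$. The suprema below range over all $P$ and all $n$ data points in the ball of diameter $D$ centered at $0$.

\begin{theorem}\label{thm:lower}
Let $n,s\ge2$, $\lambda>0$, $k=\min(n,s)$ and
\[
\mathcal R=\min\Big\{\frac{D^2k^{1/2-2/m}}{\sqrt s},\ \frac k{\lambda s}\Big\}.
\]
All estimators $\hat g$ and $\hat\ell$ satisfy
\[
\sup\E[\ell-F(\hat g)]\ge c\,\mathcal R,\qquad
\sup\E|\hat\ell-\ell|\ge c\Big(\frac{D^2}{\sqrt s}+\frac{\mathcal R}{\log^2(ek)}\Big).
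\]
Both bounds remain true if $P$ is required to have a density.
\end{theorem}

By Theorems \ref{thm:main} and \ref{thm:lower}, the minimax error for $\ell$ is $D^2/\sqrt s+\mathcal R$, up to powers of $\log(n+s)$. For example, when $m\ge5$ and $\lambda=D=1$ it has four regimes:
\[
\begin{array}{c|cccc}
\text{budget}&s\le n&n\le s\le n^{1+4/m}&n^{1+4/m}\le s\le n^2&s\ge n^2\\ \hline
\text{error}&s^{-2/m}&n^{1/2-2/m}s^{-1/2}&n/s&s^{-1/2}
\end{array}
\]
When $\lambda D^2\le n^{1/m}$, the bounds agree up to constants in two cases. For $m\le3$, the minimax error for $\ell$ is of order $D^2/\sqrt s$. For $m\ge5$, the minimax dual gap $\ell-F(\hat g)$ is of order $\mathcal R$ whenever the first term in $\mathcal R$ is the smaller one.

\section{Conclusions}

In fixed dimension, $\ell_\lambda(P_n,P)$ can be estimated at the minimax rate, up to logarithms, with the time and memory of plain SGA. The result has limitations. Our constants grow at least exponentially with $m$, whereas those in \eqref{eq:old} and Lemma \ref{lem:urn} do not depend on $m$. Outside the two cases just described, we have not determined the logarithmic factors. Finally, optimality refers to the number of simulations. We make no claim that the running time is optimal, and we have not evaluated the method numerically.

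\appendix
\section{Proofs of the results in the main text}\label{app}

We take $D=1$ throughout, except in the proof of Corollary \ref{cor:out}.

\subsection{Helper lemmas}

\begin{lemma}\label{lem:trunc}
Let $g\in\R^n$ and $\bar g=\max_jg_j$. On $A$ we have $-\bar g\le g^c\le1-\bar g$, and replacing every $g_j$ by $\max\{g_j,\bar g-1\}$ does not change $g^c$.
\end{lemma}
\begin{proof}
The bounds follow from $0\le c_j\le1$. A coordinate that is raised contributes $c_j(x)-\bar g+1\ge1-\bar g\ge g^c(x)$ to the new minimum, while a largest coordinate still contributes at most $1-\bar g$. So the minimum does not change.
\end{proof}

Let $\chi(\gamma)=(1-e^{-\lambda\gamma})/(n\lambda)$, so that $\chi'=\omega$. For $a>0$, let $\chi_a$ agree with $\chi$ on the half-line $\{\omega\le a\}$ and continue along its tangent to the left. Then $\chi_a$ is concave and increasing, $\chi_a\ge\chi$, and $\chi_a'=\min\{a,\omega\}$. For a vector of caps $\kappa$, define
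\[
\Phi_\kappa(g)=S(g)+\sum_j\chi_{\kappa_j}(g_j),\qquad V_\kappa=\sup_g\Phi_\kappa(g).
\]
Since $S(g+\beta\mathbf1)=S(g)-\beta$,
\begin{equation}\label{eq:shift}
\frac{d}{d\beta}\Phi_\kappa(g+\beta\mathbf1)=-1+\sum_j\min\{\kappa_j,\omega(g_j+\beta)\}.
\end{equation}

\begin{lemma}\label{lem:capped}
Let $1/n\le\kappa_j\le\kappa_j'$ for all $j$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The supremum $V_\kappa$ is attained in $[-1,1]^n$, and $V_\kappa\ge\sup F$.
\item If $\omega(g_j)\le\kappa_j$ for all $j$, then $\Phi_\kappa(g)\le F(g)$.
\item For all $g,g'$, we have $\Phi_{\kappa'}(g\vee g')+\Phi_\kappa(g\wedge g')\ge\Phi_\kappa(g)+\Phi_{\kappa'}(g')$.
\end{enumerate}
\end{lemma}
\begin{proof}
The replacement in Lemma \ref{lem:trunc} does not decrease $\Phi_\kappa$, so in the supremum we may assume $\max g-\min g\le1$. The derivative \eqref{eq:shift} is nonpositive when all coordinates are nonnegative, and nonnegative when all are nonpositive. We may therefore shift $g$ until $\min g\le0\le\max g$. Compactness now gives a maximizer in $[-1,1]^n$.

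Put $y=\sum_j\omega(g_j)$. Then
\[
\sum_j\chi(g_j)=\frac{1-y}\lambda\le-\frac{\log y}\lambda=\Psi(g),
\]
with equality when $y=1$. This proves (b). Any $g$ can be shifted to have $y=1$ without changing $F(g)$, and then $\Phi_\kappa(g)\ge F(g)$ because $\chi_a\ge\chi$. This completes (a).

For (c), we have $(g\vee g')^c=\min\{g^c,(g')^c\}$ and $(g\wedge g')^c\ge\max\{g^c,(g')^c\}$. Hence $S(g\vee g')+S(g\wedge g')\ge S(g)+S(g')$. A coordinate with $g_j\le g_j'$ contributes equally to the two sides of (c). For a coordinate with $g_j>g'_j$, the left side exceeds the right side by
\[
\int_{g_j'}^{g_j}\big(\min\{\kappa_j',\omega(\gamma)\}-\min\{\kappa_j,\omega(\gamma)\}\big)\,d\gamma\ge0.\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:prop}}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
For a probability vector $w$, let $Q_w=\sum_jw_j\delta_{Y_j}$ and $H(w)=\sum_jw_j\log(nw_j)$. By the log-sum inequality, $\KL(Q_w,P_n)\le H(w)$, with equality if coincident points have equal weights. Kantorovich duality for bounded continuous costs \cite[Theorem 5.10]{Villani}, applied to the cost $c_j(x)$, gives
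\begin{equation}\label{eq:kant}
W_2^2(P,Q_w)=\sup_g\{S(g)+\langle w,g\rangle\}.
\end{equation}
Thus $\ell=\min_w\sup_g\{S(g)+\langle w,g\rangle+H(w)/\lambda\}$. The expression in braces is continuous, concave in $g$, and convex in $w$ on a compact simplex. Sion's theorem \cite{Sion} lets us exchange the minimum and the supremum. From $\log(nq_j(g))=\lambda(\Psi(g)-g_j)$ we get
\begin{equation}\label{eq:gibbs}
\langle w,g\rangle+H(w)/\lambda=\Psi(g)+\KL(w,q(g))/\lambda .
\end{equation}
Minimizing over $w$ gives $\ell=\sup F$. The function $F$ is invariant under shifts, and the replacement in Lemma \ref{lem:trunc} does not decrease it. So the supremum is attained in $[-1,1]^n$. Finally, \eqref{eq:kant} and \eqref{eq:gibbs} at $w=w^*$ give $\ell\ge F(g)+\KL(w^*,q(g))/\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mid}]
Write $u=u^g$. The first inequality in \eqref{eq:mid} holds by definition. The second follows from $g^c(x)+g_j\le c_j(x)$ and the identity
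\begin{equation}\label{eq:par}
2\|x-z\|^2+2\|Y_j-z\|^2=c_j(x)+4\Big\|z-\frac{x+Y_j}2\Big\|^2 .
\end{equation}
In particular $u$ is finite. On $[-1,1]^m$, the two inequalities give $-1-8m\le u(z)\le-g^c(z)\le1$, so $|u|\le9m$ there.

The function $2\|z\|^2-u(z)$ is a supremum of affine functions of $z$, so it is convex. Likewise $\varphi(x)=\|x\|^2-g^c(x)$ is convex. Therefore
\[
2\|z\|^2+u(z)=\inf_x\{\|x-2z\|^2+\varphi(x)\}
\]
is convex too, being a partial infimum of a jointly convex function.

Let $I_lu=\sum_{p\in Z_l}u(p)\Lambda_{l,p}$. Fix $z\in[-1,1]^m$, and let $\xi$ be a random node that equals $p$ with probability $\Lambda_{l,p}(z)$. Then $\E\xi=z$, and each coordinate of $\xi$ lies in an interval of length $2^{-l}$. Jensen's inequality for the two convex functions $2\|\cdot\|^2\pm u$ gives
\[
|I_lu(z)-u(z)|\le2\,\E\|\xi-z\|^2\le\tfrac m2\,4^{-l}.
\]
Set $\alpha^*_{0,p}=u(p)$, and $\alpha^*_{l,p}=(u-I_{l-1}u)(p)$ for $l\ge1$. These satisfy the stated bound. The grids are nested, so $I_lI_{l-1}=I_{l-1}$, and level $l\ge1$ of the expansion equals $I_lu-I_{l-1}u$. The levels sum to $I_Lu$, which equals $u$ on $Z_L$.
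\end{proof}

\subsection{Proofs for Section \ref{sec:alg}}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Let $u_t$ be the array before round $t$. In a round with no request, put $\sigma_t=0$ and let $\zeta_t$ be any node. A counter is decreased only when it is positive, so all counters stay nonnegative.

\emph{Feasibility.} We must show that $f_t(x)+g_{t,j}\le c_j(x)$ for $x\in A$ and all $j$. If $N_j>0$, this is part of \eqref{eq:f}. If $N_j=0$, let $z\in Z_L$ be a node nearest to $(x+Y_j)/2$. Its squared distance to that point is at most $mh^2/4$. By \eqref{eq:g}, \eqref{eq:f} and \eqref{eq:par},
\[
f_t(x)+g_{t,j}\le2\|x-z\|^2-u_t(z)+b_j(z)+u_t(z)\le c_j(x).
\]

\emph{The regret of one round.} Fix $g\in[-1,1]^n$ and define
\[
d_j(z)=g_j-b_j(z)-u^g(z),\qquad W=\sum_j\Big(N_j\,d_j(z_j)-\frac\eta2N_j^2\Big).
\]
By \eqref{eq:mid}, $d_j(z)\le mh^2$ for all $z$. Let $W_t$ be the value of $W$ before round $t$. We claim that
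\begin{equation}\label{eq:round}
r_t(g)\le\sigma_t\,(u^g-u_t)(\zeta_t)+W_{t+1}-W_t+\frac\eta2 .
\end{equation}
This is clear in a round with no request. If a supply at $x$ goes to the node $\zeta_t$, then $W$ does not change, and the first inequality in \eqref{eq:mid} gives $r_t(g)\le-(u^g-u_t)(\zeta_t)$. So \eqref{eq:round} holds.

In the two remaining cases, one counter changes from $N_j$ to $N_j+\sigma_t$. The anchor $z_j$ may first be moved, but only when $N_j=0$, which leaves $W$ unchanged. In both cases
\[
g_{t,j}=b_j(\zeta_t)+u_t(\zeta_t)+\eta N_j,\qquad
W_{t+1}-W_t=\sigma_t\big(d_j(\zeta_t)-\eta N_j\big)-\frac\eta2 .
\]
The right side of \eqref{eq:round} therefore equals $\sigma_t(g_j-g_{t,j})$. For a demand, this is $r_t(g)$. For a supply at $x$, it is at least $r_t(g)$, because $f_t(x)=c_j(x)-g_{t,j}$ and $g^c(x)\le c_j(x)-g_j$. This proves \eqref{eq:round}.

\emph{The counters.} We have $W_1=0$, and at most $k_T$ counters are nonzero at the end. Since $N_j\ge0$ and $d_j\le mh^2$, each of them contributes at most $mh^2N_j-\eta N_j^2/2\le m^2h^4/(2\eta)$ to $W_{T+1}$. Using $h\le2k_T^{-1/m}$, we obtain
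\begin{equation}\label{eq:counter}
W_{T+1}+\frac{\eta T}2\le mh^2\sqrt{k_TT}\le4m\,k_T^{1/2-2/m}\sqrt T\le4m\,\Gamma_m(k_T)\sqrt T.
\end{equation}

\emph{The grid.} Let $v_{t,l}=\sigma_t(\Lambda_{l,p}(\zeta_t))_{p\in Z_l}$, a vector of Euclidean norm at most one. Put $\alpha_{t,l}=\eta_l\sum_{t'<t}v_{t',l}$. Then $u_t=\sum_{l,p}\alpha_{t,l,p}\Lambda_{l,p}$. By Lemma \ref{lem:mid}, $\|\alpha_l^*\|\le\rho_l$ and
\[
\sigma_t(u^g-u_t)(\zeta_t)=\sum_{l=0}^L\langle\alpha_l^*-\alpha_{t,l},v_{t,l}\rangle .
\]
Expanding the square shows that
\[
2\eta_l\langle\alpha_l^*-\alpha_{t,l},v_{t,l}\rangle\le\|\alpha_l^*-\alpha_{t,l}\|^2-\|\alpha_l^*-\alpha_{t+1,l}\|^2+\eta_l^2 .
\]
Summing over $t$ and $l$ gives
\begin{equation}\label{eq:grid}
\sum_t\sigma_t(u^g-u_t)(\zeta_t)\le\sum_{l=0}^L\Big(\frac{\rho_l^2}{2\eta_l}+\frac{\eta_lT}2\Big)
\le9m\,3^{m/2}\sqrt T\sum_{l=0}^L2^{l(m/2-2)}\le C\,\Gamma_m(k_T)\sqrt T.
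\end{equation}
The regret bound follows from \eqref{eq:round}, \eqref{eq:counter} and \eqref{eq:grid}.

\emph{Resources.} Since $|Z_L|\le3^mk_T$, the state has size $O(n)$. One coordinate of \eqref{eq:g} costs $O(k_T)$, and only $O(1)$ if its counter is positive. Hence \eqref{eq:f} costs $O(n)$. At level $l$, at most $2^m$ hat functions are nonzero at $\zeta_t$, and each is nonzero at no more than $2^{(L-l+1)m}$ nodes of $Z_L$. Summing over $l$, the update of $u$ costs $O(2^{Lm})=O(k_T)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:direct}]
Let $g^*\in[-1,1]^n$ maximize $F$, and let $\E_t$ denote expectation given the rounds before $t$. Using $f_t\le g_t^c$ and the concavity of $\Psi$,
\[
2\,\E_t\,r_t(g^*)=S(g^*)-\int f_t\,dP+\langle q(g_t),g^*-g_t\rangle\ge F(g^*)-F(g_t).
\]
Theorem \ref{thm:regret} holds for every realization of the requests. Averaging over $t$ and taking expectations gives the error bound.

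The full vector $g_\tau$ is computed once, in time $O(nk_T)=O(nT)$. It remains to draw from $q(g_t)$ in $O(n)$ expected time when $\lambda\le n^{1/m}$. Let $L'=\lceil\log_2(4mn^{1/m})\rceil$. Then $Z_L\subseteq Z_{L'}$ and $|Z_{L'}|=O(n)$. Consider
\[
U(y)=\min_{z\in Z_L}\{2\|y-z\|^2+u_t(z)\}-mh^2 .
\]
For any function $v$ on a regular grid in $\R^m$ with $G$ nodes, the distance transform of \cite{FH} computes $\min_z\{\|y-z\|^2+v(z)\}$ at all nodes $y$ in $O(mG)$ time and memory. Taking $v=u_t/2$ on $Z_L$ and $v=+\infty$ elsewhere, we obtain $U$ on $Z_{L'}$ at cost $O(n)$.

If $N_j>0$, put $\tilde g_j=g_{t,j}$. If $N_j=0$, then $g_{t,j}=U(Y_j)$, and we let $\tilde g_j$ be the value of $U$ at a node of $Z_{L'}$ nearest to $Y_j$. The function $U$ is $8\sqrt m$-Lipschitz on $[-1,1]^m$, so
\[
|\tilde g_j-g_{t,j}|\le4m\,2^{-L'}\le n^{-1/m}\le1/\lambda .
\]
Propose $j\sim q(\tilde g)$, compute $g_{t,j}$, and accept with probability $\exp(-\lambda(g_{t,j}-\tilde g_j)-1)\in[e^{-2},1]$. Repeat until a proposal is accepted. The accepted index has law $q(g_t)$. Each trial costs $O(n)$, and the expected number of trials is at most $e^2$.
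\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:caps}]
If $T<K$, then $\ell-F(0)\le1\le\sqrt{K/T}$ and we are done. Otherwise $T'=\lfloor T/K\rfloor\ge T/(2K)$. Let $\kappa^{(i)}$ be the caps used in phase $i$, and write $\Phi_i$ and $V_i$ for $\Phi_{\kappa^{(i)}}$ and $V_{\kappa^{(i)}}$.

\emph{The caps.} By the choice of $\beta$, the caps of the saturated indices sum to at most one. So $\sum_j\kappa_j$ starts at $2$ and grows by at most one per phase, and $R\le K+2$ in every phase. The vectors $g^{(i)}$ are nondecreasing in $i$ and $\omega$ is decreasing. Hence an index that is unsaturated in one phase stays unsaturated. An index saturated in phase $K$ would thus have $\kappa^{(K)}_j=2^K/n>1$, which is impossible. By Lemma \ref{lem:capped}(a,b) and Lemma \ref{lem:dual},
\begin{equation}\label{eq:final}
\ell-F(g^{(K)})\le V_K-\Phi_K(g^{(K)}).
\end{equation}

\emph{One phase.} Condition on the phases before $i$, write $\kappa=\kappa^{(i)}$, and let $g^*\in[-1,1]^n$ maximize $\Phi_i$. In round $t$, a demand at $j$ is issued with probability $\chi'_{\kappa_j}(g_{t,j})/R$. Feasibility and concavity give
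\[
R\,\E_t\,r_t(g^*)=S(g^*)-\int f_t\,dP+\sum_j\chi'_{\kappa_j}(g_{t,j})(g_j^*-g_{t,j})\ge V_i-\Phi_i(g_t).
\]
By Theorem \ref{thm:regret}, the error $\varepsilon_i=V_i-\Phi_i(g')$ of phase $i$ satisfies $\E\varepsilon_i\le C(K+2)\Gamma_m(k_T)/\sqrt{T'}$.

\emph{Combining the phases.} Let $e_i=V_i-\Phi_i(g^{(i)})$. By \eqref{eq:shift} and the minimality of $\beta$, the shift does not decrease $\Phi_i$. Hence $e_1\le\varepsilon_1$. For $i\ge2$, Lemma \ref{lem:capped}(c) gives
\[
\Phi_i(g^{(i)})\ge\Phi_i(g^{(i-1)}\vee g')\ge\Phi_i(g')+\Phi_{i-1}(g^{(i-1)})-V_{i-1},
\]
that is, $e_i\le e_{i-1}+\varepsilon_i$. Therefore $\E e_K\le CK^{5/2}\Gamma_m(k_T)/\sqrt T$, and \eqref{eq:final} gives the error bound.

\emph{Resources.} Each round costs $O(n)$, and computing $g'$ costs $O(nT')$ per phase. The sum that defines $\beta$ is a monotone piecewise linear function of $e^{-\lambda\beta}$ with at most $n$ breakpoints. Evaluating it at the median breakpoint determines the relevant linear piece for half of its terms, which can then be merged. Repeating this finds $\beta$ in $O(n)$ time.
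\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:urn}]
Shift a maximizer $g^*$ of $F$ so that $\Psi(g^*)=0$. Then $g_j^*=-\lambda^{-1}\log(nq_j^*)$, where $q^*=q(g^*)$. We also have $\Psi(g_t)=0$. Thus $\ell-F(g_t)$ is the conditional expectation of $(g^*)^c(X_t)-g_t^c(X_t)$, and
\[
(g^*)^c(X_t)-g_t^c(X_t)\le g_{t,J_t}-g^*_{J_t}=\frac1\lambda\log\frac{q^*_{J_t}}{q_{t,J_t}} .
\]
If $M_1,\dots,M_n$ are the final counts, then $\prod_tq_{t,J_t}=(n-1)!\prod_jM_j!/(T+n-1)!$. Consequently
\[
\prod_{t=1}^T\frac{q^*_{J_t}}{q_{t,J_t}}=\binom{T+n-1}T\cdot\frac{T!}{\prod_jM_j!}\prod_j(q_j^*)^{M_j}\le\binom{T+n-1}T,
\]
because the second factor is a multinomial probability. Take logarithms and expectations, and divide by $\lambda T$.
\end{proof}

\subsection{Proofs for Section \ref{sec:conv}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $T\ge s/3$, $\Gamma_m(k_T)\le\Gamma_m(k)$ and
\[
\binom{T+n-1}{T}\le\binom{n+s}{k}\le\Big(\frac{e(n+s)}k\Big)^k .
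\]
Lemmas \ref{lem:direct}, \ref{lem:caps} and \ref{lem:urn} therefore give $\E[\ell-F(\hat g)]\le C\min\{\mathcal G,\mathcal U\}$ within the stated resources. Lemma \ref{lem:dual} gives the bound for the weights.

Given $\hat g$, the estimate $\hat\ell$ is an average of at least $s/2$ independent variables with mean $F(\hat g)$. By Lemma \ref{lem:trunc}, each lies in an interval of length one, and so has variance at most $1/4$. Hence $\E|\hat\ell-F(\hat g)|\le1/\sqrt s$. This step costs $O(n)$ per simulation. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eps}]
For $m\le4$ we have $\mathcal G=\tilde O(s^{-1/2})$. For $m\ge5$ we have $\Gamma_m(k)/\sqrt s=\min\{s^{-2/m},n^{1/2-2/m}s^{-1/2}\}$. In all cases $\mathcal U\le n\log(e(n+s))/(\lambda s)$. Solve for $s$ in each bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:out}]
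Let $\ell'$ be the divergence for the retained points. It suffices to show that
\[
\ell'+\frac1\lambda\log\frac n{n'}-\frac1{\lambda s}\le\ell\le\ell'+\frac1\lambda\log\frac n{n'} .
\]
The upper bound follows by restricting $Q$ to the retained points. For the lower bound, let $g$ maximize the reduced dual. Some index $i$ with $\|Y_i\|\le D_0$ has $q_i(g)\le2/n$. Extend $g$ by $g_j=g_i+\lambda^{-1}\log s$ for every discarded $j$. For such $j$ and $\|x\|\le D_0$,
\[
c_j(x)-g_j\ge(D_1-D_0)^2-g_j=4D_0^2-g_i\ge c_i(x)-g_i .
\]
So the extension does not change $S(g)$. It multiplies $\sum_je^{-\lambda g_j}$ by $1+(n-n')q_i(g)/s\le1+1/s$. The lower bound now follows from $\ell\ge F(g)$ for the full problem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bal}]
Replace $\Psi(g)$ by $\langle w,g\rangle$. By \eqref{eq:kant}, Lemma \ref{lem:trunc} and shift invariance, the transport cost is the maximum of $S+\Psi$ and is attained in $[-1,1]^n$. Run the direct routine with demands drawn from $w$, which needs no rejection sampling. The error analysis of Lemma \ref{lem:direct} and the averaging step of Theorem \ref{thm:main} apply unchanged.
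\end{proof}

\subsection{Proof for Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The instances.} Let $M=\lfloor k/2\rfloor\ge k/3$ and $a=\lfloor n/(2M)\rfloor/n$, so that $1/4\le aM\le1/2$. There is $c_0=c_0(m)>0$ with the following property. If $0<r^2\le c_0M^{-2/m}$, the ball of radius $1/4$ about $0$ contains distinct points $y_0,y_1^\pm,\dots,y_M^\pm$ of the lattice $r\mathbb Z^m$ with $\|y_i^+-y_i^-\|=r$ for all $i$. Place $na$ data points at each $y_i^\pm$, and any remaining ones at $y_0$.

For $\vartheta\in[-1,1]^M$, let $P_\vartheta$ give mass $a(1\pm\vartheta_i)$ to $y_i^\pm$ and mass $1-2aM$ to $y_0$. Write $\ell(\vartheta)$ and $F_\vartheta$ for the divergence and the dual objective, and let $\Delta(\vartheta)=\TV(P_\vartheta,P_n)=a\sum_i|\vartheta_i|$. Then
\begin{equation}\label{eq:sandwich}
r^2\Delta(\vartheta)-\lambda r^4/8\le\ell(\vartheta)\le r^2\Delta(\vartheta).
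\end{equation}
For the upper bound, take $Q=P_n$ and move mass within each pair. For the lower bound, let $Q\ll P_n$ and $v=\TV(Q,P_n)$. Distinct sites are at least $r$ apart, so $W_2^2(P_\vartheta,Q)\ge r^2(\Delta(\vartheta)-v)$. Pinsker's inequality gives $\KL(Q,P_n)\ge2v^2$, and $2v^2/\lambda-r^2v\ge-\lambda r^4/8$.

\emph{The dual gap.} Let $\delta=\frac14\sqrt{M/s}$, and let the $\vartheta_i$ be independent and uniform on $\{\pm\delta\}$. Two vectors that differ in one sign give distributions at Kullback--Leibler divergence
\[
2a\delta\log\frac{1+\delta}{1-\delta}\le\frac{4\delta^2}M=\frac1{4s}.
\]
By Pinsker's inequality and convexity, the laws of the sample given $\vartheta_i=\delta$ and given $\vartheta_i=-\delta$ are at total variation distance at most $1/2$. Let $\bar\vartheta$ be the posterior mean of $\vartheta$. Bayes' formula shows that $\E|\bar\vartheta_i|$ is $\delta$ times this distance, so $\E|\bar\vartheta_i|\le\delta/2$.

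The function $F_\vartheta(g)$ is affine in $\vartheta$. Given the sample and $\hat g$, the conditional mean of $F_\vartheta(\hat g)$ is therefore $F_{\bar\vartheta}(\hat g)\le\ell(\bar\vartheta)\le r^2\Delta(\bar\vartheta)$. By \eqref{eq:sandwich},
\[
\E[\ell(\vartheta)-F_\vartheta(\hat g)]\ge\frac{r^2aM\delta}2-\frac{\lambda r^4}8\ge\frac{r^2(\delta-\lambda r^2)}8 .
\]
With $r^2=\min\{c_0M^{-2/m},\delta/(2\lambda)\}$, the right side is at least $r^2\delta/16\ge c\,\mathcal R$.

\emph{The term $s^{-1/2}$.} Put all data at $0$, and let $P=(1-p)\delta_0+p\,\delta_y$ with $\|y\|=1/4$. Then $\ell=p/16$. Estimating a Bernoulli mean has minimax error at least $c/\sqrt s$, by the two-point bound at $p=\frac12\pm\frac1{8\sqrt s}$. Since $\mathcal R\le\sqrt{k/s}$, this proves the second inequality of the theorem when $M$ is bounded. It remains to prove a lower bound of $c\,\mathcal R/\log^2(ek)$ when $M$ exceeds a large absolute constant.

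\emph{Two priors.} We use \cite[Lemma 1]{CL}, together with Bernstein's theorem on the polynomial approximation of $|t|$ quoted there. They give an absolute constant $c_1>0$ such that, for every even $d\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments of orders $1,\dots,d$ and
\[
\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c_1/d .
\]
Take $d=2\lceil\log_2M\rceil+8$, and now let $\delta=\sqrt{M/s}\le1$. Under prior $\iota\in\{0,1\}$, the variables $\vartheta_i/\delta$ are independent with law $\nu_\iota$.

Label each draw by the pair in which it falls, or by $y_0$. The law of the labels does not depend on $\vartheta$. Given the labels, the signs observed in different pairs are independent. If a pair receives $B$ draws, then under prior $\iota$ its signs $\xi\in\{\pm1\}^B$ have density
\[
\sum_{I\subseteq[B]}\delta^{|I|}\Big(\int t^{|I|}d\nu_\iota\Big)\prod_{i\in I}\xi_i
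\]
with respect to uniform signs. The products are orthonormal and the terms with $|I|\le d$ agree. By the Cauchy--Schwarz inequality, the two laws of these signs are within total variation distance $\big(\sum_{b>d}\binom Bb\delta^{2b}\big)^{1/2}$. Moreover, $\E\binom Bb=\binom sb(2a)^b\le\delta^{-2b}/b!$. Sum over the pairs and apply Jensen's inequality. The laws of the whole sample under the two priors are then within total variation distance
\[
M\Big(\sum_{b>d}\frac1{b!}\Big)^{1/2}\le M\,2^{(1-d)/2}\le\frac18 .
\]

\emph{Separation of the values.} Let $\mu_\iota$ be the mean of $\Delta(\vartheta)$ under prior $\iota$, and put $G=\mu_1-\mu_0\ge c_1\delta/(4d)$. Under either prior, $\Delta(\vartheta)$ has variance at most $Ma^2\delta^2\le\delta^2/(4M)$. By Chebyshev's inequality, $|\Delta(\vartheta)-\mu_\iota|>G/8$ has probability at most $256d^2/(c_1^2M)$, which is at most $1/8$ for large $M$. Choose $r^2=\min\{c_0M^{-2/m},G/\lambda\}$. By \eqref{eq:sandwich}, under prior $\iota$,
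\[
|\ell(\vartheta)-r^2\mu_\iota|\le r^2G/4\qquad\text{with probability at least }7/8 .
\]
The test that compares $\hat\ell$ with $r^2(\mu_0+\mu_1)/2$ errs with probability at least $7/16$ under one of the priors. Under that prior, $|\hat\ell-\ell(\vartheta)|\ge r^2G/4$ with probability at least $5/16$. The expected error is thus at least
\[
\frac{r^2G}{16}\ge c\min\Big\{\frac{M^{-2/m}\delta}{d},\ \frac{\delta^2}{\lambda d^2}\Big\}\ge\frac{c\,\mathcal R}{\log^2(ek)} .
\]

\emph{Densities.} Convolve each $P$ used above with the uniform law on a ball of radius $\beta\le1/4$. Every $g^c$ is $2$-Lipschitz on the ball of radius $1/2$, so $F(g)$ and $\ell$ change by at most $2\beta$. Draws from the convolved law can be produced from draws from $P$. An estimator for the convolved laws therefore yields one for the original laws whose risk is larger by at most $4\beta$. Letting $\beta\to0$ completes the proof.
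\end{proof}

\end{document}
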